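# EXACT LEAVE-PAIR-OUT CROSS-VALIDATION FOR RANKING RLS IN SUBQUADRATIC TIME PER OUTPUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that the exact leave-pair-out ranking performance of RankRLS can be computed without visiting most of the pairs. For $m$ examples and $d$ outputs, the algorithm of Pahikkala, Airola, Boberg and Salakoski takes $O(m^2d)$ time after training. Starting from the same stored matrices, our algorithm takes $O(m^2+m^{5/3+\epsilon}d)$ expected time for every fixed $\epsilon>0$. This bound holds for every kernel matrix, provided that the labels carry independent noise and the leave-one-out error is within a constant factor of the noise level. It also covers permutation tests of the area under the ROC curve. On all inputs, the algorithm is exact and spends at most $O(m^2)$ time per output.

We also prove two lower bounds for outputs that arrive one at a time, assuming the online matrix-vector conjecture. Without noise, the exponent 2 cannot be reduced. With noise, it cannot be reduced below $3/2$.

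## 1. INTRODUCTION

A ranking function is usually judged by how often it puts two objects in the correct order. With two classes, this frequency is the area under the ROC curve (AUC). Leave-pair-out cross-validation (LPOCV) estimates it by letting each pair of examples be ordered by a model trained on all the others. The estimate has little bias even on small samples [Airola et al., 2011].

RankRLS [Pahikkala et al., 2007] is a kernel method that fits differences of scores by regularized least squares (RLS). Its closed-form solution makes retraining for every pair unnecessary. An approximate LPOCV shortcut was given by [Cortes et al., 2007]. The first exact one is due to [Pahikkala et al., 2008], whose main theorem states that LPOCV takes $O(m^2d)$ time once certain matrices have been stored (see also [Pahikkala et al., 2009]). Large values of $d$ arise in multi-label learning and in permutation tests, where each permutation is a new output. When $d=m$, this cost is cubic, although training is subcubic with fast matrix multiplication.

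Later work has kept this cost or changed the estimator. Tournament LPOCV [Montoya Perez et al., 2019] builds an ROC curve from the number of comparisons that each example wins, and evaluates all pairs. Quicksort LPOCV [Numminen et al., 2023] evaluates $O(m\log m)$ pairs. It need not reproduce the LPOCV estimate, since hold-out comparisons can form cycles. We know of no earlier exact method for general kernels that is subquadratic per output.

In this paper we give such a method, both for the LPOCV estimate and for the tournament scores. It approximates each row of a residual matrix using one of a few sampled rows, decides most pairs in bulk, and evaluates the doubtful pairs individually. The main observation is that the same differences of rows govern both the approximation error and the effect of label noise on a hold-out comparison. For this reason, no assumption on the rank or geometry of the kernel is needed.

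Several ingredients are borrowed. Sampling landmarks and treating closer points separately follows [Thorup and Zwick, 2005]. Falling back on an exact test only in doubtful cases is the filtering idea of [Fortune and Van Wyk, 1993]. The analysis is in the spirit of [Spielman and Teng, 2004] and uses the inequality of [Erdős, 1945]. The bulk counting uses a data structure of [Agarwal et al., 2022].

## 2. PRELIMINARIES

Let $x_1,\dots,x_m$, $m\ge4$, be fixed inputs, and let $K$ be their kernel matrix, which may be singular. We write $\|f\|$ for the norm in the reproducing kernel Hilbert space. An *output* is a label vector $y\in\mathbb R^m$.

We use the real RAM model customary in range searching, in which operations on polynomials of bounded degree take constant time. The notation $O^*$ hides a factor $O(m^\epsilon)$ for an arbitrarily small fixed $\epsilon>0$.

Running times are analysed under either of two models, with parameters $\sigma>0$ and $0<\rho\le1$.

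**(I) Independent noise.** The labels are independent and have finite variances. For every $k$, an independent copy $y_k'$ of $y_k$ satisfies $\Pr(|y_k-y_k'|\ge\sigma)\ge\rho$.

**(P) Permutation.** The output is a uniformly random permutation of a fixed vector in which at least a fraction $\rho$ of the pairs of entries differ by $\sigma$ or more.

In (I), the labels may have different distributions and arbitrary means. Examples are arbitrary scores with Gaussian noise, and arbitrary binary labels flipped with a fixed probability. Different outputs may depend on each other, but not on the random choices of the algorithm.

## 3. RANKRLS

For $U=\{i,j\}$ and $\lambda>0$, the RankRLS model trained without $U$ is the minimizer $f_{\overline U}$ of

$$\frac12\sum_{k,l\notin U}\big((y_k-y_l)-(f(x_k)-f(x_l))\big)^2+\lambda\|f\|^2 .$$

The first term equals $(m-2)\min_b\sum_{k\notin U}(y_k-f(x_k)-b)^2$. Hence $f_{\overline U}$ is obtained by RLS regression with an unpenalized offset $b$ and regularization parameter $\nu=\lambda/(m-2)$.

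The algorithm of [Pahikkala et al., 2008] stores $Q=K((m-2)K+\lambda I)^{-1}$ and, up to a scalar factor, the vector $Qy$ for each output. Define

$$N=I-(m-2)Q=(I+K/\nu)^{-1},\qquad M=N-\frac{N\vec1\,\vec1^{\mathrm T}N}{\vec1^{\mathrm T}N\vec1}.$$

Minimizing first over $f$ and then over $b$ gives

$$\min_{f,b}\Big\{\sum_{k=1}^m(y_k-f(x_k)-b)^2+\nu\|f\|^2\Big\}=y^{\mathrm T}My,\tag{1}$$

and the residual vector of the minimizer is $r=My$. We have $0\preceq M\preceq I$, and the null space of $M$ is spanned by $\vec 1$. Thus every proper principal submatrix of $M$ is positive definite. We obtain $M$ from $Q$ in $O(m^2)$ time, and then $r$ from $y$ and $Qy$ in $O(m)$ time.

Put

$$a_i=M_{ii},\qquad A_{ik}=M_{ik}/a_i,\qquad e=Ay .$$

Then $e_i=r_i/a_i$ is the leave-one-out residual of the regression (1). The *hold-out difference* $D_{ij}=f_{\overline U}(x_i)-f_{\overline U}(x_j)$ is

$$D_{ij}=y_i-y_j-\frac{(a_j+M_{ij})r_i-(a_i+M_{ij})r_j}{a_ia_j-M_{ij}^2}.\tag{2}$$

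This is an instance of the standard hold-out identity [Pahikkala et al., 2006, An et al., 2007]. To verify it, let $(f,b)$ be the regression fitted without $U$, and obtain $\tilde y$ from $y$ by replacing $y_k$ with $f(x_k)+b$ for $k\in U$. The same $(f,b)$ minimizes (1) for $\tilde y$, so $(M\tilde y)_U=0$. Therefore $(y-\tilde y)_U=(M_{UU})^{-1}r_U$, and subtracting the two coordinates gives (2).

## 4. LEAVE-PAIR-OUT CROSS-VALIDATION

For $s,s'\in\{-1,0,1\}$, define the *LPOCV counts*

$$T_i(s,s')=\#\{j\ne i:\ \operatorname{sign}(y_i-y_j)=s,\ \operatorname{sign}D_{ij}=s'\}.$$

The *ranking loss* charges a pair with distinct labels $1$ for the wrong order and $1/2$ for a tie. Its LPOCV total, the LPOCV estimate of AUC, and all tournament scores follow from the counts in $O(m)$ time.

Our bound depends on the ratio of the leave-one-out error to the noise. Let

$$B_i^2=\mathbb E\,e_i^2,\qquad B^2=\frac1m\sum_iB_i^2,\qquad \chi=\frac{B}{\rho\sigma}.$$

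The algorithm has one variant for each model, and needs no further knowledge of the label distribution. All proofs are in the appendix.

**Theorem 1.** *Let $K$ be any kernel matrix and let $\lambda>0$. The matrix $Q$ can be preprocessed in $O(m^2)$ expected time, without access to the labels, so that the following holds. Given any $y$ and $Qy$, the LPOCV counts are computed exactly in at most $O(m^2)$ time. The expected time is*

$$O^*(\chi\,m^{5/3})$$

*under (I), and also under (P) if the labels take a bounded number of distinct values. Under (P) with arbitrary real labels, it is $O^*(\chi m^{5/3}+m^{32/19})$, where $32/19<1.685$.*

The factor $\chi$ can be bounded without any assumption on how well the model fits.

**Corollary 1.** *If $K_{ii}\le1$ for all $i$ and the labels lie in $[0,1]$, then $B\le2+4m/\lambda$. Suppose also that $\lambda=\Omega(m)$, and that each of $d$ outputs follows (I), or follows (P) with binary labels, for fixed $\rho$ and $\sigma$. Then, given $Q$ and the vectors $Qy$, all LPOCV counts are computed in $O(m^2)+O^*(m^{5/3}d)$ expected time.*

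The RankRLS cost has about $m^2$ terms. The condition on $\lambda$ therefore only asks that the regularization parameter of the averaged cost be of order at least $1/m$.

The gain persists when training is included. Using fast matrix multiplication [Coppersmith and Winograd, 1990], $Q$ and all the vectors $Qy$ are obtained from $K$ in $O(m^{2.38}+m^{1.38}d)$ time. In the setting of Corollary 1, the total cost thus falls from $O(m^{2.38}+m^2d)$ to $O^*(m^{2.38}+m^{5/3}d)$. For $d=m$, the exponent falls from $3$ to $8/3$.

Next, we show that some assumption on the labels is needed. The *online matrix-vector (OMv) conjecture* asserts that a Boolean $n\times n$ matrix cannot be multiplied by $n$ successively revealed vectors in $O(n^{3-\delta})$ time with error probability at most $1/3$, for any $\delta>0$ [Henzinger et al., 2015]. Certain hinted variants were refuted by [Alman and Vassilevska Williams, 2026], but to our knowledge the conjecture itself remains open. We assume it in the machine model under consideration.

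**Theorem 2.** *Assume the OMv conjecture and let $\delta>0$. Consider algorithms that preprocess $K$ and $\lambda$ in polynomial time, then receive pairs $(y,Qy)$ one at a time and return the exact LPOCV ranking loss of each.*

*(a) No such algorithm takes $O(m^{2-\delta})$ expected time for every output.*

*(b) For an absolute constant $\chi_0$, no such algorithm takes $O(m^{3/2-\delta})$ expected time for every distribution satisfying (I) with $\chi\le\chi_0$.*

*Both statements hold even for bounded labels, $\lambda=m-2$ and $\frac13I\preceq K\preceq3I$.*

## 5. DISCUSSION AND CONCLUSION

We have reduced the exponent of exact LPOCV from $2$ to $5/3$ per output, for noisy labels and for permutation tests of AUC. Under the OMv conjecture, no reduction is possible for arbitrary labels arriving online. For noisy labels, the best exponent then lies between $3/2$ and $5/3$, and we leave its value open.

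Theorem 1 concerns measures determined by the order of each pair, whereas the earlier algorithm lists all hold-out predictions and so supports any measure. The saving requires many outputs, because our preprocessing is itself quadratic. The result is asymptotic: the range searching structure has large constants, and we have not implemented it.

## 6. REFERENCES

[Agarwal et al., 2022] Agarwal, P. K., Aronov, B., Ezra, E., Katz, M. J., and Sharir, M. (2022). Intersection queries for flat semi-algebraic objects in three dimensions and related problems. In *Proceedings of SoCG 2022*. Full version: arXiv:2203.10241.

[Airola et al., 2011] Airola, A., Pahikkala, T., Waegeman, W., De Baets, B., and Salakoski, T. (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis*, 55(4):1828–1844.

[Alman and Vassilevska Williams, 2026] Alman, J. and Vassilevska Williams, V. (2026). Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

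[An et al., 2007] An, S., Liu, W., and Venkatesh, S. (2007). Fast cross-validation algorithms for least squares support vector machine and kernel ridge regression. *Pattern Recognition*, 40(8):2154–2162.

[Coppersmith and Winograd, 1990] Coppersmith, D. and Winograd, S. (1990). Matrix multiplication via arithmetic progressions. *Journal of Symbolic Computation*, 9(3):251–280.

[Cortes et al., 2007] Cortes, C., Mohri, M., and Rastogi, A. (2007). An alternative ranking problem for search engines. In *Proceedings of the 6th Workshop on Experimental Algorithms*, pages 1–21.

[Erdős, 1945] Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902.

[Fortune and Van Wyk, 1993] Fortune, S. and Van Wyk, C. J. (1993). Efficient exact arithmetic for computational geometry. In *Proceedings of SoCG 1993*.

[Henzinger et al., 2015] Henzinger, M., Krinninger, S., Nanongkai, D., and Saranurak, T. (2015). Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. In *Proceedings of STOC 2015*, pages 21–30.

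[Montoya Perez et al., 2019] Montoya Perez, I., Airola, A., Boström, P. J., Jambor, I., and Pahikkala, T. (2019). Tournament leave-pair-out cross-validation for receiver operating characteristic analysis. *Statistical Methods in Medical Research*, 28(10–11):2975–2991.

[Numminen et al., 2023] Numminen, R., Montoya Perez, I., Jambor, I., Pahikkala, T., and Airola, A. (2023). Quicksort leave-pair-out cross-validation for ROC curve analysis. *Computational Statistics*, 38.

[Pahikkala et al., 2006] Pahikkala, T., Boberg, J., and Salakoski, T. (2006). Fast n-fold cross-validation for regularized least-squares. In *Proceedings of SCAI 2006*, pages 83–90.

[Pahikkala et al., 2007] Pahikkala, T., Tsivtsivadze, E., Airola, A., Boberg, J., and Salakoski, T. (2007). Learning to rank with pairwise regularized least-squares. In *SIGIR 2007 Workshop on Learning to Rank for Information Retrieval*, pages 27–33.

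[Pahikkala et al., 2008] Pahikkala, T., Airola, A., Boberg, J., and Salakoski, T. (2008). Exact and efficient leave-pair-out cross-validation for ranking RLS. In *Proceedings of AKRR'08*.

[Pahikkala et al., 2009] Pahikkala, T., Tsivtsivadze, E., Airola, A., Järvinen, J., and Boberg, J. (2009). An efficient algorithm for learning to rank from preference graphs. *Machine Learning*, 75(1):129–165.

[Spielman and Teng, 2004] Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463.

[Thorup and Zwick, 2005] Thorup, M. and Zwick, U. (2005). Approximate distance oracles. *Journal of the ACM*, 52(1):1–24.

## Appendix

We use two known results. The first is the Littlewood–Offord inequality of [Erdős, 1945].

**Lemma 1.** *Let $X$ be an affine function of independent fair signs. Suppose that $V$ of the signs each change $X$ by at least $\delta>0$ when flipped. Then, for $L\ge0$,*

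$$\Pr(|X|\le L)=O\big((1+L/\delta)/\sqrt{1+V}\big).$$

The second is Theorem A.4 in the full version of [Agarwal et al., 2022].

**Lemma 2.** *Let objects and queries be described by a bounded number of real parameters. Let $\Pi$ be a fixed Boolean combination of polynomial inequalities, each involving at most $q_1$ parameters of the object and $q_2$ parameters of the query. For $n\le s\le n^{q_2}$, any $n$ objects can be preprocessed in $O^*(s)$ expected time so that those satisfying $\Pi$ with a given query are counted in time*

$$O^*\Big((n/s^{1/q_2})^{(1-1/q_1)/(1-1/q_2)}\Big).$$

*They can be listed in additional time proportional to their number.*

The cited theorem sums weights in a semigroup. Listing follows by representing each sum by pointers to its two summands.

### Proof of Theorem 1

Write $A_i$ for row $i$ of $A$. Under (I), every label has variance at least $\rho\sigma^2/2$, so $B_i^2\ge\|A_i\|^2\rho\sigma^2/2$. Under (P), exchangeability and $A_i\vec1=0$ give $B_i^2=\|A_i\|^2\,\mathbb E(y_1-y_2)^2/2$, and the same inequality follows. Since $A_{ii}=1$, we also have $B/\sigma\ge\sqrt{\rho/2}$. Consequently,

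$$\sum_i\|A_i\|=O(m\chi),\qquad 1\le\frac{1+B/\sigma}{\sqrt\rho}=O(\chi).\tag{3}$$

**Step 1: preprocessing.** Renumber the examples so that $a_1\le\dots\le a_m$, and put $t=\lceil m^{2/3}\rceil$. Call $j$ a *candidate* for $i$ if $j>i$ and $|A_{ij}|\le1/4$. In that case $A_{ji}=A_{ij}a_i/a_j$ also has absolute value at most $1/4$. For a candidate $j$, define

$$\kappa_{ij}=\frac{1+A_{ij}}{1+A_{ji}},\qquad u^{ij}=(A_{ik}-\kappa_{ij}A_{jk})_{k\ne i,j}.$$

Formula (2) can be written as

$$D_{ij}=y_i-y_j-\frac{(1+A_{ji})e_i-(1+A_{ij})e_j}{1-A_{ij}A_{ji}}.\tag{4}$$

Thus $D_{ij}$ is linear in $y$, and for $k\ne i,j$ the coefficient of $y_k$ is

$$-c_{ij}u^{ij}_k,\qquad\text{where } c_{ij}=\frac{1+A_{ji}}{1-A_{ij}A_{ji}}\ge\frac34.\tag{5}$$

We also introduce a dummy index $0$, with $A_{0k}=0$, $\kappa_{i0}=0$ and $u^{i0}=(A_{ik})_{k\ne i}$.

Draw independent subsets $\mathcal L$ and $\mathcal C$ of $\{1,\dots,m\}$, including each index independently with probability $1/t$. The coordinates of a vector $u$ with indices in $\mathcal C$ are called *sampled*. The *centre* $\gamma(u)$ is $0$ under (I), and the midpoint of the smallest and largest sampled coordinates under (P). The *width* $w(u)$ is the largest distance of a sampled coordinate from the centre. If no coordinate is sampled, both are $0$.

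For each $i$, choose the *landmark* $p=p(i)$ that minimizes $w(u^{ip})$ among $0$ and the candidates for $i$ in $\mathcal L$. Set

$$\tau_i=w(u^{ip}),\qquad\gamma_i=\gamma(u^{ip}),\qquad \widetilde A_{ij}=\kappa_{ip}A_{pj}+\gamma_i .$$

Call a pair $i<j$ *regular* if

$$|A_{ij}|\le1/4,\qquad\tau_i\le1/4,\qquad|A_{ij}-\widetilde A_{ij}|\le\tau_i.\tag{6}$$

Store a list of the irregular pairs. Choosing the landmarks takes $O(m(1+|\mathcal L|)(1+|\mathcal C|))$ time, which has expectation $O(m^{5/3})$. Testing (6) for all pairs takes $O(m^2)$ time.

**Step 2: few pairs are irregular.** In row $i$, the first condition of (6) fails for at most $4\sum_k|A_{ik}|\le4\sqrt m\|A_i\|$ indices.

Since $\tau_i\le w(u^{i0})$, the second condition can fail only if $\mathcal C$ contains an index $k$ with $|A_{ik}|>1/4$. This has probability at most $\min(1,16\|A_i\|^2/t)\le4\|A_i\|/\sqrt t$, and affects at most $m$ pairs.

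If the third condition fails, then either $j=p(i)$, or coordinate $j$ of $u=u^{i,p(i)}$ lies outside $[\gamma(u)-w(u),\gamma(u)+w(u)]$. This interval contains every sampled coordinate. For a fixed vector $u$, more than $2n$ coordinates can lie outside it only if $\mathcal C$ misses the $n$ largest or the $n$ smallest coordinates. The probability of this is at most $2\exp(-n/t)$. Take $n=\lceil4t\ln m\rceil$ and a union bound over the at most $m^2$ vectors $u^{ip}$. With probability at least $1-2/m^2$, the third condition fails for only $O(t\log m)$ indices in every row.

By (3), the expected number of irregular pairs is therefore

$$O\big(mt\log m+\chi m^2/\sqrt t\big)=O^*(\chi m^{5/3}).\tag{7}$$

**Step 3: a test for the sign.** Given an output, compute $r$, $e$ and $\bar e=\frac1m\sum_k|e_k|$. Let the *level* $\ell_j$ be the smallest of $\bar e,2\bar e,4\bar e,\dots$ that is at least $|e_j|$. There are $O(\log m)$ distinct levels, and $\ell_j\le\max(\bar e,2|e_j|)$.

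For every pair $i<j$, put $h=a_i\widetilde A_{ij}$ and $\theta=4\tau_i(|e_i|+\ell_j)$, and define

$$F^\pm_{ij}=(y_i-y_j)(a_ia_j-h^2)-(a_j+h)(r_i\mp2a_i\theta)+(a_i+h)r_j.$$

Call the pair *decided* if $F^+_{ij}$ and $F^-_{ij}$ have the same sign in $\{-1,0,1\}$, and *undecided* otherwise.

Suppose that the pair is regular, and let $\alpha=a_i/a_j\in(0,1]$. By (4), $D_{ij}=g(A_{ij})$, where

$$g(x)=y_i-y_j-\frac{1+\alpha x}{1-\alpha x^2}\,e_i+\frac{1+x}{1-\alpha x^2}\,e_j .$$

On $[-1/2,1/2]$, each fraction takes values in $[1/2,2]$ and has derivative at most $4/3+8/3=4$ in absolute value. By (6), this interval contains $A_{ij}$ and $\widetilde A_{ij}$, and hence $|D_{ij}-g(\widetilde A_{ij})|\le\theta$. Moreover, $a_ia_j-h^2>0$ and

$$\frac{F^\pm_{ij}}{a_ia_j-h^2}=g(\widetilde A_{ij})\pm2\theta\,\frac{1+\alpha\widetilde A_{ij}}{1-\alpha\widetilde A_{ij}^2}.$$

These two numbers enclose $D_{ij}$ and differ by at most $8\theta$. For a regular decided pair, the common sign is therefore the sign of $D_{ij}$. For a regular undecided pair, the two numbers are distinct and also enclose $0$, so

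$$\tau_i>0\qquad\text{and}\qquad|D_{ij}|\le64\,\tau_i\,(|e_i|+|e_j|+\bar e).\tag{8}$$

**Step 4: counting in bulk.** Split the indices into groups of size at most $t$, each with a common landmark. Under (P) with a bounded number of label values, also require a common label within each group. The expected number of groups is $O(m/t+\mathbb E|\mathcal L|+1)=O(m^{1/3})$.

Fix a group with landmark $p$, and a level $\ell$. Consider the indices $i$ in the group and the indices $j$ with $\ell_j=\ell$. Each of $F^+_{ij}$ and $F^-_{ij}$ is a fixed polynomial in the five numbers

$$y_i,\quad a_i,\quad\kappa_{ip},\quad\gamma_i,\quad r_i\mp8a_i\tau_i(|e_i|+\ell),$$

which depend only on $i$, and the four numbers $y_j,a_j,r_j,A_{pj}$, which depend only on $j$. Under (I), $\gamma_i=0$. In a group with a common label, $y_i$ can be absorbed by using $y_j-y_i$ as a parameter of $j$. In both cases, each polynomial involves four parameters on each side. The comparisons of $i$ with $j$ and of $y_i$ with $y_j$ involve one parameter on each side.

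Apply Lemma 2 twice, with $q_1=q_2=4$ and $s=m^{4/3}$, padding with dummy objects for which $i<j$ is false.

- Take $t$ objects $i$ and at most $m$ queries $j$. Each query costs $O^*(m^{1/3})$.
- Take $m$ objects $j$ and at most $t$ queries $i$. Each query costs $O^*(m^{2/3})$.

In $O^*(m^{4/3})$ expected time, this counts the decided pairs at each endpoint, separately for each label sign and each test sign. It also lists the undecided pairs, at constant additional cost per pair. Over all groups and levels, the cost is $O^*(m^{5/3})$ plus the number of undecided pairs.

Under (P) with arbitrary labels, use five parameters for $i$, four for $j$, and $s=m^{15/19}t^{16/19}$. The two sets of queries cost $O^*(m(t/s^{1/4})^{16/15})$ and $O^*(t(m/s^{1/5})^{15/16})$, both of which equal $O^*(s)$. The total becomes $O^*(m^{1/3}s)=O^*(m^{32/19})$.

Finally, evaluate (2) for every undecided pair and add its contribution. For every irregular decided pair, replace the test sign by the sign given by (2). By Step 3, the resulting counts are exact for every $y$ and all random choices. If the work on an output exceeds $m^2$ steps, abandon it and evaluate (2) for all pairs. This gives the worst-case bound and increases the running time by at most a constant factor.

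**Step 5: few regular pairs are undecided.** First consider the candidates $j$ for $i$ with $w(u^{ij})<\tau_i$. Condition on $\mathcal C$ and order all candidates for $i$ by increasing width. Those under consideration precede the first member of $\mathcal L$, so their expected number is at most $t$. They contribute at most $mt$ pairs in total.

It remains to bound the probability that (8) holds with $w(u^{ij})\ge\tau_i$. Fix $i$ and a candidate $j$, and write $u=u^{ij}$. We define an integer $R$ depending only on $\mathcal C$, breaking ties in a fixed way.

- Under (I), order the coordinates by decreasing absolute value. Let $R$ be the position of the first sampled one.
- Under (P), order the coordinates by value. Find the position of the first sampled one counted from each end, and let $R$ be the smaller position.

If no coordinate is sampled, set $R=\infty$. Each finite value of $R$ has probability at most $2/t$, so

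$$\mathbb E\,R^{-1/2}\le\frac2t\sum_{n\le t}n^{-1/2}+t^{-1/2}\le\frac5{\sqrt t}.\tag{9}$$

Now fix $\mathcal C$ and $\mathcal L$ such that $w(u)\ge\tau_i>0$. We rerandomize $y$ with $R$ fair coins, without changing its distribution.

- Under (I), the first $R$ coordinates satisfy $|u_k|\ge\tau_i$. For each of them, a coin decides whether to replace $y_k$ by an independent copy.
- Under (P), match the $R$ largest coordinates with the $R$ smallest. This gives $R$ disjoint pairs $(k,l)$ with $u_k-u_l\ge2\tau_i$. For each pair, a coin decides whether to exchange $y_k$ and $y_l$.

Let $\mathcal G$ consist of the original labels and any copies. Given $\mathcal G$, the difference $D_{ij}$ and every $e_k$ are affine functions of the coins. Call a coin *active* if its two labels differ by at least $\sigma$, and let $V$ be the number of active coins. By (5), flipping an active coin changes $D_{ij}$ by at least $\frac34\tau_i\sigma$.

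We have $\mathbb EV\ge\rho R$ and $\operatorname{Var}V=O(\mathbb EV)$. Under (I), the variance bound follows from independence. Under (P), let $q$ be the probability that a given coin is active. Counting ordered quadruples shows that two given coins are both active with probability at most

$$q^2\frac{m(m-1)}{(m-2)(m-3)}.$$

Hence $\operatorname{Var}V\le Rq+O(R^2q^2/m)=O(Rq)$. In both models, Chebyshev's inequality gives

$$\mathbb E\frac1{1+V}\le\frac2{\mathbb EV}+\Pr\Big(V<\frac{\mathbb EV}2\Big)=O\Big(\frac1{\rho R}\Big).\tag{10}$$

Put $G_k=\mathbb E[e_k^2\mid\mathcal G]^{1/2}$ and $G=G_i+G_j+\frac1m\sum_kG_k$. Given $\mathcal G$, Hoeffding's inequality and a union bound show that, with probability at least $1-2/m$,

$$|e_k|\le(1+2\sqrt{\ln m})\,G_k\quad\text{for all }k.$$

On this event, (8) implies $|D_{ij}|\le64\tau_i(1+2\sqrt{\ln m})G$, and the right side is determined by $\mathcal G$. When we apply Lemma 1, the factor $\tau_i$ cancels:

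$$\Pr\big(\text{(8) holds}\mid\mathcal G\big)\le\frac2m+O\Big(\frac{(1+G/\sigma)\sqrt{\ln m}}{\sqrt{1+V}}\Big).$$

Minkowski's inequality gives $(\mathbb EG^2)^{1/2}\le B_i+B_j+B$. By the Cauchy–Schwarz inequality and (10), the probability of (8) for the fixed $\mathcal C$ and $\mathcal L$ is at most

$$\frac2m+O\Big(\Big(1+\frac{B_i+B_j+B}\sigma\Big)\sqrt{\frac{\ln m}{\rho R}}\Big).$$

Average over $\mathcal C$ and $\mathcal L$ using (9), and sum over the pairs using $\sum_iB_i\le mB$ and (3). The expected number of regular undecided pairs is

$$O\big(mt+\chi m^2\sqrt{(\ln m)/t}\,\big)=O^*(\chi m^{5/3}).$$

Together with (7) and Step 4, this proves the theorem. $\square$

### Proof of Corollary 1

Let $(f,b)$ minimize (1) for the $i$th unit vector, so that the minimum is $a_i$. For any $j\ne i$,

$$1=(1-f(x_i)-b)+(f(x_j)+b)+(f(x_i)-f(x_j)),$$

and $|f(x_i)-f(x_j)|\le2\|f\|$. The Cauchy–Schwarz inequality gives $1\le(2+4/\nu)a_i$. For labels in $[0,1]$, we have $\|r\|\le\|y\|\le\sqrt m$. Hence $B\le2+4/\nu\le2+4m/\lambda$. Under the remaining assumptions $\chi=O(1)$, and we sum the bound of Theorem 1 over the outputs. $\square$

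### Proof of Theorem 2

By [Henzinger et al., 2015], the OMv conjecture excludes the following for every $\delta>0$: after polynomial preprocessing of $H\in\{0,1\}^{n\times n}$, decide whether $u^{\mathrm T}Hv>0$ for $n$ successively revealed pairs $u,v\in\{0,1\}^n$, in total time $O(n^{3-\delta})$ and with error probability at most $1/3$. We reduce this problem to LPOCV. We may assume that $n$ is large and $\delta<1/2$.

**The kernel.** Put $W=\lceil\sqrt n\ln n\rceil$. Form a graph with one vertex for each row and each column of $H$, and join row $i$ to column $j$ with weight $H_{ij}$. Attach to each of these vertices $x$ a private *helper* $x'$ by an edge of weight $W$. Let $S_0$ be the weighted adjacency matrix, and set

$$S=S_0\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

There are $m=8n$ examples, two copies $x^+$ and $x^-$ of each vertex. The matrix $S$ has zero diagonal and zero row sums.

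Choose a rational $\eta>0$ with $\|\eta S\|\le1/2$. Let $N=(I-\eta S)/2$, $K=N^{-1}-I$ and $\lambda=m-2$. Then $\frac13I\preceq K\preceq3I$ and $M=N-\vec1\,\vec1^{\mathrm T}/(2m)$. All diagonal entries of $M$ are equal. With $\phi=Sy$, formula (2) becomes

$$D_{kl}=\frac{\eta}{1+\eta S_{kl}}\big(\phi_k-\phi_l+S_{kl}(y_k-y_l)\big),\tag{11}$$

where the first factor is positive.

**The labels.** Given $(u,v)$, put $c_i=30-10u_i$ for a row $i$ and $c_j=10+10v_j$ for a column $j$. Let $\mu$ equal $3$ on both copies of each row, $c_x$ on the positive copy of each helper $x'$, and $0$ elsewhere. We use $y=\mu+\xi$. For (a), $\xi=0$. For (b), the coordinates of $\xi$ are independent and uniform on $\{0,1/W,\dots,(W-1)/W\}$.

In case (b), model (I) holds with constant $\rho$ and $\sigma$. The labels are bounded and $a_k\ge1/4$, so $\chi=O(1)$.

The vector $S\mu$ equals $\pm Wc_x$ at the copies $x^\pm$ of each row or column, and vanishes on the helpers. All noise vectors $\xi$ and their products $S\xi$ are prepared during preprocessing. Thus $y$, $\phi$ and $Qy=(y-Ny)/(m-2)$ are available in $O(m)$ time.

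For a row or column $x$,

$$\phi_{x^+}=-\phi_{x^-}=Wc_x+W(\xi_{x'^+}-\xi_{x'^-})+\zeta_x,$$

where $\zeta_x$ is the sum of $\xi_{z^+}-\xi_{z^-}$ over the neighbours $z$ of $x$ other than its helper. By Hoeffding's inequality, the event $\mathcal E$ that $|\zeta_x|\le W/8$ for all $x$ fails with probability $O(n\exp(-(\ln n)^2/64))$. On $\mathcal E$, we have $|\phi_{x^+}-Wc_x|\le2W$.

**The test.** Let $L$ be the total LPOCV ranking loss. Let $L_0$ be the total loss when each pair is ordered by $\phi$, except that the $O(n)$ pairs arising from helper edges are ordered by (11). Inversion counting gives $L_0$ in $O(m\log m)$ time.

By (11), the two losses can differ only on pairs $(k,l)$ formed by copies of a row $i$ and a column $j$ with $H_{ij}=1$. For these pairs, $2<y_k-y_l<4$. Assume that $\mathcal E$ holds. If the copies have opposite signs, or if $u_iv_j=0$, then $|\phi_k-\phi_l|\ge6W>4$, and the two orders agree. In the remaining case $S_{kl}=1$, so the last term of (11) favours the correct order and cannot increase the loss. Hence $L\le L_0$, with equality if $u^{\mathrm T}Hv=0$.

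Suppose instead that $u_iH_{ij}v_j=1$, and take $k=i^+$ and $l=j^+$.

In case (a), $\phi_k=\phi_l$ and $D_{kl}>0$, so $L<L_0$. One LPOCV call therefore answers each query, which proves (a).

In case (b), $\phi_k-\phi_l=Z-Z'+\zeta_i-\zeta_j$. Here $Z$ and $Z'$ come from the noise on the two helpers. They are independent of each other and of all the $\zeta_x$, and

$$\Pr(Z=z)=\Pr(Z'=z)=(W-|z|)/W^2$$

for integers $|z|<W$. Summing over $|Z'|\le W/4$ shows that $Z-Z'$ takes each integer value of absolute value at most $W/4+1$ with probability $\Omega(1/W)$. Given $\mathcal E$, it follows that $\phi_k-\phi_l\in[-1,0)$ with probability $\Omega(1/W)$. In that event, $\phi$ orders the pair wrongly and (11) orders it correctly, so $L<L_0$.

Repeat the test $\lceil W\ln^2n\rceil$ times per query with fresh noise, and answer yes if $L<L_0$ ever occurs. All $n$ answers are correct with probability $1-o(1)$. If a call took $O(m^{3/2-\delta})$ expected time, the total expected time would be $O(n^{3-\delta}\ln^3n)$. Stopping at ten times this bound adds at most $1/10$ to the error probability, which contradicts the conjecture. $\square$
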